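\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}{\mathrm{E}}

\begin{document}
\title{Symbolic transfer entropy of large-alphabet Markov processes can stay near zero up to a sharp threshold in the permutation length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a bivariate finite-alphabet stationary ergodic Markov process, the \textit{symbolic transfer entropy} (in its rank vector form) converges to the \textit{transfer entropy rate} as the permutation length $L$ tends to infinity, as shown by Haruna and Nakajima. We ask how large $L$ must be when both alphabets have $n$ letters. For positive integers $d=o(n)$, we construct Markov processes that mix exactly in two steps, whose components are each i.i.d.\ uniform, and whose transfer entropy rate is $\log(n/d)$ in one direction and $0$ in the other. Put $L_c=e\sqrt{nd}$ and fix $\epsilon>0$. As $n\to\infty$, the symbolic transfer entropy tends to $0$ in both directions for $L\leq(1-\epsilon)L_c$. For $(1+\epsilon)L_c\leq L=o(n)$, it equals $2\log(L/L_c)+1+\gamma+o(1)$ nats in the direction of the flow, where $\gamma$ is Euler's constant. Among stationary Markov processes with the same alphabets and at least the same flow, these examples minimize the symbolic mutual information per symbol up to $o(1)$ at every length $L=o(n)$. Thus the threshold, with its constant $e$, is optimal for that quantity. For the symbolic transfer entropy alone, it is optimal within a factor of two.
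\end{abstract}

\section{\label{sec1}Introduction}
When two parts of a system are observed together, one often wants to know which of them informs the other, and how strongly. Schreiber's \textit{transfer entropy} \cite{Schreiber} answers this by measuring how much the past of one signal improves the prediction of the other.

Following the \textit{permutation entropy} of Bandt and Pompe \cite{BP}, it is common to discard the values in a window of length $L$ and keep only their ordering. This leads to the symbolic transfer entropy of Staniek and Lehnertz \cite{SL} and to the transfer entropy on rank vectors of Kugiumtzis \cite{Kugiumtzis}. As in \cite{HN}, we work with the second quantity and call it the \textit{symbolic transfer entropy}.

Haruna and Nakajima \cite{HN} proved that nothing is lost in the limit $L\to\infty$ if the two signals form a finite-alphabet stationary ergodic Markov process. They later extended the equality to hidden Markov models with ergodic internal processes \cite{HNhmm}, and found permutation characterizations of the transfer entropy rate for general finite-alphabet ergodic processes \cite{HNst}. In all these results the process is fixed before $L$ grows. The proof in \cite{HN} waits until every letter has occurred in both halves of the window, which requires $L\geq 2n$ for an alphabet of $n$ letters. In applications, however, $L$ is far smaller than the number of values a signal can take. One might hope that this waiting is an artifact of the proof, and that short permutations suffice for processes which forget their past quickly.

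We show that they do not, and we locate the obstruction precisely. For positive integers $d=o(n)$ we construct Markov processes which reach equilibrium in two steps and carry a one-way flow of $\log(n/d)$ per step. As $n\to\infty$, their symbolic transfer entropy vanishes for all lengths up to $(1-\epsilon)e\sqrt{nd}$. It jumps to $1+\gamma$ nats across $e\sqrt{nd}$, and beyond the jump it still misses an unbounded amount as long as $L=o(n)$. For $d=1$ the flow $\log n$ is the largest possible, and the threshold is $e\sqrt n$. A counting bound shows that no stationary Markov process with the same alphabets and flow keeps its symbolic mutual information per symbol near zero for asymptotically longer. For the symbolic transfer entropy alone we prove the same within a factor of two. To our knowledge, no such threshold has been obtained before.

The counting bound comes from the duality between values and orderings \cite{HNdual,HNhmm}: at most $\binom{n+L-1}{L}$ words share a permutation type. For $d=1$ it parallels Arratia's bound \cite{Arratia}, by which a permutation of length $n$ can contain all patterns of length $L$ only if $L\leq(e+o(1))\sqrt n$. Chroman, Kwan and Singhal \cite{CKS} showed that the constant $e$ is not attained in that problem. Their idea also shows that it is not attained here when one signal is a delayed relabeling of the other. We attain it by letting the relabeling depend on the current letter of the receiving signal. The analysis is a random coding argument with a truncated second moment, and the jump resembles the all-or-nothing transitions of high-dimensional inference \cite{RXZ}. One step adapts Gawron's bound on twins in random permutations, as presented in \cite{DGR}.

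Section \ref{sec2} fixes the notation and collects facts about ranks of independent letters. Section \ref{sec3} constructs the processes and establishes the threshold. Section \ref{sec4} contains the bounds for general Markov processes, and Section \ref{sec5} lists what remains open.

\section{\label{sec2}Definitions and Preliminaries}
Logarithms are natural, $\log^+ a\equiv\max\{\log a,0\}$, and $\gamma=0.577\cdots$ is Euler's constant. Let $A_n=\{1,\cdots,n\}$, and let $(\X,\Y)$ be a stationary process over $A_n\times A_m$. Markov processes are always of first order. We write $X_1^L\equiv(X_1,\cdots,X_L)$. The \textit{transfer entropy rate} from $\Y$ to $\X$ is
\begin{equation*}
t(\X|\Y)\equiv\lim_{L\to\infty}I(X_{L+1};Y_1^L|X_1^L).
\end{equation*}

A word $x_1^L$ orders the times $1,\cdots,L$: time $i$ precedes time $j$ if $x_i<x_j$, or if $x_i=x_j$ and $i<j$. The list of the times in this order is the \textit{permutation type} of the word. It determines the type of every subword. Any $k$ times cut the order into $k+1$ \textit{slots}, and each remaining time lies in one of them.

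The \textit{rank variables} of $\X$ are $R_i\equiv|\{j\leq i \mid X_j\leq X_i\}|$, and those of $\Y$ are denoted by $S_i$. The sequence $R_1^L$ and the type of $X_1^L$ determine each other. We define the \textit{symbolic transfer entropy} and the \textit{symbolic mutual information per symbol} at length $L$ by
\begin{equation*}
t_L^*(\X|\Y)\equiv I(R_{L+1};S_1^L|R_1^L),\qquad
i_L^*(\X;\Y)\equiv\frac1L I(R_1^L;S_1^L),
\end{equation*}
with $t_0^*\equiv 0$. For a stationary ergodic Markov process, $t_L^*(\X|\Y)\to t(\X|\Y)$ as $L\to\infty$; see \cite{HN} and, for this formulation, Proposition 6 of the arXiv version of \cite{HNhmm}.

We use the following form of the duality (Theorem 1 in \cite{HNhmm}; the same count governs riffle shuffles \cite{BD}). If a permutation $\pi$ of length $L$ has $k$ descents, that is, $k$ indexes $i$ with $\pi(i)>\pi(i+1)$, then the number of words in $A_n^L$ of type $\pi$ is
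\begin{equation}
\binom{n+L-1-k}{L}\leq\binom{n+L-1}{L}\leq\frac{n^L}{L!}\,e^{L^2/(2n)}.
\label{fibre}
\end{equation}
In particular,
\begin{equation}
\beta_{n,L}\equiv\frac1L\log\binom{n+L-1}{L}\leq\log\frac{en}{L}+\frac{L}{2n}.
\label{beta}
\end{equation}

The last part of the next lemma is a discrete version of a classical computation for uniform spacings.

\begin{lemma}
Let $\Y$ be i.i.d.\ uniform on $A_n$ and let $1\leq L\leq n$.
\begin{itemize}
\item[(i)] We have $0\leq\log(L+1)-H(S_{L+1}|S_1^L)\leq L/n$, and therefore $0\leq\log L!-H(S_1^L)\leq L^2/(2n)$.
\item[(ii)] Fix $L$ times and two further times. The latter two lie in the same slot of the former with probability at most $5/L$.
\item[(iii)] If $L\to\infty$ and $L/n\to0$, then $H(S_{L+1}|Y_1^L)=\log L-(1-\gamma)+o(1)$.
\end{itemize}
\label{iid}
\end{lemma}

\textit{Proof. }
(i) The variable $S_{L+1}$ takes at most $L+1$ values. Inserting $L+1$ into a permutation with $k$ descents leaves at least $k$ descents. Hence every conditional probability of $S_{L+1}$ given such a permutation is at most
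\begin{equation*}
\frac1n\binom{n+L-k}{L+1}\Big/\binom{n+L-1-k}{L}\leq\frac{1+L/n}{L+1}.
\end{equation*}

(ii) None of the $L$ letters can lie strictly between the two further letters. Summing over the distance $k$ between these two, we bound the probability by
\begin{equation*}
\frac1n+\frac2n\sum_{k=1}^{n-1}\Bigl(1-\frac{k-1}{n}\Bigr)^L\leq\frac3n+\frac{2}{L+1}\leq\frac5L.
\end{equation*}

(iii) Write $Y_i=\lfloor nU_i\rfloor+1$ with $U_i$ independent and uniform on $[0,1)$. The conditional probabilities $p_0,\cdots,p_L$ of the values of $S_{L+1}$ given $Y_1^L$ differ by at most $1/n$ from the lengths of the $L+1$ intervals cut out by $U_1,\cdots,U_L$. Each of these lengths has the $\mathrm{Beta}(1,L)$ distribution. Let $V=(L+1)p_k$ for an independent uniform index $k$. Then $H(S_{L+1}|Y_1^L)=\log(L+1)-\E[V\log V]$. The variable $V$ has bounded second moment and converges in law to a standard exponential variable. Thus $\E[V\log V]\to\int_0^\infty v\log v\,e^{-v}dv=1-\gamma$.

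\hfill $\Box$\\

\section{\label{sec3}Main Result}
This section is devoted to the following theorem. All asymptotic notation refers to $n\to\infty$.

\begin{theorem}
Let $d=d(n)$ be integers with $1\leq d\leq n$ and $d=o(n)$, and put $L_c\equiv e\sqrt{nd}$. For each $n$ there is a stationary ergodic Markov process $(\X,\Y)$ over $A_n\times A_n$ such that the following statements hold, where $L=L(n)$ is any sequence of positive integers with $L=o(n)$.
\begin{itemize}
\item[(i)] Each of $\X$ and $\Y$ is i.i.d.\ uniform, all two-step transition probabilities equal $n^{-2}$, and
\begin{equation*}
t(\X|\Y)=\log(n/d),\qquad t(\Y|\X)=0.
\end{equation*}
\item[(ii)] $i_L^*(\X;\Y)=2\log^+(L/L_c)+o(1)$.
\item[(iii)] If $\limsup L/L_c<1$, then $t_L^*(\X|\Y)=o(1)$ and $t_L^*(\Y|\X)=o(1)$.
\item[(iv)] If $\liminf L/L_c>1$, then
\begin{align*}
t_L^*(\X|\Y)&=2\log(L/L_c)+1+\gamma+o(1),\\
t_L^*(\Y|\X)&=1-\gamma+o(1).
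\end{align*}
\end{itemize}
\label{main}
\end{theorem}

In case (iv) the missed flow is $t(\X|\Y)-t_L^*(\X|\Y)=2\log(n/L)+1-\gamma+o(1)$, which diverges.

We begin with the construction. Call a subset of $A_n\times A_n$ \textit{$d$-regular} if it has $d$ elements in each row and in each column. Given a family $G=(G_x)_{x\in A_n}$ of $d$-regular sets, let the transition probability from $(x,y)$ to $(x',y')$ be
\begin{equation}
p_{(x,y)(x',y')}=
\begin{cases}
1/(nd) & \textrm{if } (y,x')\in G_x,\\
0 & \textrm{otherwise.}
\end{cases}
\label{chain}
\end{equation}
This matrix is doubly stochastic, and we start the process from the uniform distribution. Then $Y_i$ is uniform and independent of $(X_1^i,Y_1^{i-1})$. By regularity, so is $X_{i+1}$. These two facts show that each component is i.i.d.\ uniform and that the square of the matrix has constant entries, so the process is ergodic. They also give $t(\Y|\X)=0$, and $t(\X|\Y)=\log n-\log d$ because $H(X_2|X_1,Y_1)=\log d$. Thus (i) holds for every $G$.

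We choose $G$ at random. Fix one $d$-regular set, and obtain each $G_x$ from it by permuting its rows and its columns uniformly, with all permutations independent. For distinct $a,b\in A_n\times A_n$ we have
\begin{equation}
\Pr(a\in G_x)=\frac dn,\qquad \Pr(b\in G_x|a\in G_x)\leq\frac{d}{n-1}.
\label{edges}
\end{equation}
To see the inequality, suppose for instance that $a$ and $b$ lie in different columns. The $n-1$ cells in the row of $b$ outside the column of $a$ have equal conditional probabilities, and at most $d$ of them belong to $G_x$.

For the rest of the section we put
\begin{equation*}
N\equiv\lfloor L_c\rfloor,\quad K\equiv n/d,\quad \eta\equiv N/n,\quad \lambda\equiv(N!)^{1/N},\quad r\equiv\lceil3N^{2/3}\rceil.
\end{equation*}
The assumption $d=o(n)$ and Stirling's formula give
\begin{equation}
\eta\to0,\qquad K\leq e^2/\eta^2,\qquad K\leq n\leq N^2,\qquad \frac{n^2}{K\lambda^2}=\frac{nd}{\lambda^2}\to1.
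\label{scales}
\end{equation}
Entropies are always computed for fixed $G$. The central quantity is the information about the values which the two permutations fail to retain:
\begin{equation*}
\Delta_L\equiv H(X_1^L,Y_1^L|R_1^L,S_1^L).
\end{equation*}
We shall show that $\Delta_N=o(N)$ for most $G$, and deduce the behavior at all other lengths from this one estimate. The first step counts words of equal type that agree at prescribed times.

\begin{lemma}
For $I\subseteq\{1,\cdots,N\}$, let $Q(I)$ be the number of pairs $(x,x')\in A_n^N\times A_n^N$ which have the same type and satisfy $x_i=x_i'$ for all $i\in I$. Then
\begin{equation*}
Q(I)\leq e^{2\eta N}\,n^N\,(n/\lambda)^{N-|I|}.
\end{equation*}
\label{overlap}
\end{lemma}

\textit{Proof. }
Put $j=|I|$ and $f=N-j$. Merge a pair which agrees on $I$ into one word of length $N+f$: going through $i=1,\cdots,N$, write $x_i$ if $i\in I$ and $x_ix_i'$ otherwise. The type of the merged word determines the types of $x$ and $x'$. By (\ref{fibre}),
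\begin{equation*}
Q(I)\leq e^{2\eta N}n^{N+f}p,
\end{equation*}
where $p$ is the proportion of permutations of length $N+f$ for which these two types coincide. We may compute $p$ by taking the $N+f$ letters to be independent and uniform on $[0,1]$.

The $j$ common letters cut $[0,1]$ into intervals of lengths $\xi_0,\cdots,\xi_j$. The types coincide exactly when $x_i$ and $x_i'$ fall in the same interval for each $i\notin I$, and the two words are ordered alike within each interval. Dirichlet's integral gives
\begin{align*}
p&=\sum_{f_0+\cdots+f_j=f}\frac{f!}{\prod_k(f_k!)^2}\,\E\prod_k\xi_k^{2f_k}
=\frac{f!\,j!}{(j+2f)!}\sum_{f_0+\cdots+f_j=f}\ \prod_k\binom{2f_k}{f_k}.
\end{align*}
The last sum is the coefficient of $s^f$ in $(1-4s)^{-(j+1)/2}$, which is $2^f(j+1)(j+3)\cdots(j+2f-1)/f!$. Hence
\begin{equation*}
p=\prod_{k=1}^f\frac{1}{j/2+k}=e^{-\Phi(f/2)},\qquad
\Phi(u)\equiv\log\frac{\Gamma(N/2+1+u)}{\Gamma(N/2+1-u)}.
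\end{equation*}
Since $(\log\Gamma)''$ is decreasing, $\Phi$ is concave on $[0,N/2]$. Moreover, $\Phi(0)=0$ and $\Phi(N/2)=\log N!$. Thus $\Phi(f/2)\geq(f/N)\log N!$, that is, $p\leq\lambda^{-f}$.

\hfill $\Box$\\

Next we discard atypical words. Let $z=(x_1^N,y_1^N)$. A time $i$ is \textit{simple} for $z$ if $x_i$ occurs only once in $x_1^N$ and $y_i$ occurs only once in $y_1^N$. A \textit{twin map} of $z$ is an injection $\tau$, without fixed points, from a set $M$ of simple times into the simple times, such that
\begin{equation*}
x_i<x_j\iff x_{\tau(i)}<x_{\tau(j)}\qquad\textrm{and}\qquad y_i<y_j\iff y_{\tau(i)}<y_{\tau(j)}
\end{equation*}
for all $i,j\in M$. We call $z$ \textit{good} if at most $\sqrt\eta N$ times are not simple and every twin map has $|M|<3r$. The estimate for twin maps below follows Gawron's first moment argument (Theorem 2.1 in \cite{DGR}).

\begin{lemma}
Choose $G$ at random and then run the process. The word $Z\equiv(X_1^N,Y_1^N)$ fails to be good with probability at most $2\sqrt\eta+(e/3)^{3r}$.
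\label{good}
\end{lemma}

\textit{Proof. }
Each component is i.i.d.\ uniform, so the expected number of times that are not simple is at most $2\eta N$. Markov's inequality gives the first term.

Suppose that $\tau$ is a twin map with $|M|\geq3r$. The graph with edges $\{i,\tau(i)\}$ has degrees at most two. Hence $M$ has a subset $M_0$ of size $r$ which is disjoint from $\tau(M_0)$.

The word $X_1^N$ is independent of $G$, because it is uniform for each $G$. Given $G$ and $X_1^N$, the letters $Y_i$ are independent, $Y_N$ is uniform on $A_n$, and for $i<N$ the letter $Y_i$ is uniform on $\{y\mid(y,X_{i+1})\in G_{X_i}\}$. Now condition on $X_1^N$ only, and consider the times $i$ whose letter $X_i$ occurs once. They involve different members of $G$, so their letters $Y_i$ are i.i.d.\ uniform. Between two disjoint sets of $r$ such times there is exactly one bijection preserving the order of the $X$-letters. The $Y$-letters on each set are distinct and are ordered alike under this bijection with probability at most $1/r!$. The union bound gives
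\begin{equation*}
\binom Nr^2\frac1{r!}\leq\Bigl(\frac{e^3N^2}{r^3}\Bigr)^r\leq(e/3)^{3r}.
\end{equation*}

\hfill $\Box$\\

\begin{lemma}
The average of $\Delta_N$ over $G$ is $o(N)$.
\label{key}
\end{lemma}

\textit{Proof. }
For $i<N$, call the statement $(y_i,x_{i+1})\in G_{x_i}$ the \textit{constraint} of $z$ at time $i$. Call $z$ \textit{admissible} if all its constraints hold. Given $G$, each admissible word has probability $n^{-2N}K^{N-1}$. Write $z\sim z'$ if $z$ and $z'$ have the same pair of types, and let $\nu(z)$ be the number of good admissible words $z'\sim z$. Averaging over both $G$ and $Z$, put
\begin{equation}
W\equiv\E\bigl[\nu(Z)\mathbf{1}_{\{Z\textrm{ good}\}}\bigr]
=\frac{K^{N-1}}{n^{2N}}\sum_{\substack{z\sim z'\\ \textrm{both good}}}\Pr(z,z'\textrm{ are admissible}).
\label{W}
\end{equation}
Revealing whether $Z$ is good costs at most $\log2$. Once this and the two types are known, $Z$ has at most $\nu(Z)$ possible values if it is good, and at most $e^{2N\beta_{n,N}}$ otherwise. By Jensen's inequality and Lemma \ref{good},
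\begin{equation*}
\E\Delta_N\leq\log2+2N\beta_{n,N}\bigl(2\sqrt\eta+(e/3)^{3r}\bigr)+\log(1+W).
\end{equation*}
By (\ref{beta}) and (\ref{scales}) we have $\beta_{n,N}=O(\log(1/\eta))$ and $1/\eta\leq N$, so the middle term is $o(N)$. It remains to prove $W\leq e^{o(N)}$.

Fix good words $z=(x,y)$ and $z'=(x',y')$ with $z\sim z'$. Let $T$ be the set of times $i<N$ which are simple for both, so that $|T|\geq N-1-2\sqrt\eta N$. We keep only the constraints at times in $T$. Each member of $G$ then occurs in at most one constraint of $z$ and at most one of $z'$.

Some of these constraints may be identical. Write $\tau(i)=j$ if $i,j\in T$ and
\begin{equation*}
(x_i',y_i',x_{i+1}')=(x_j,y_j,x_{j+1}).
\end{equation*}
By simplicity, $\tau$ is a well-defined injection on a subset of $T$. Let $J$ be its set of fixed points and $M$ the rest of its domain. For $i,j\in M$ we have
\begin{equation*}
x_i<x_j\iff x_i'<x_j'\iff x_{\tau(i)}<x_{\tau(j)},
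\end{equation*}
where the first equivalence holds because $z\sim z'$ and there are no ties on $T$. The same holds for $y$. So the restriction of $\tau$ to $M$ is a twin map of $z$, and $|M|<3r$.

There are $2|T|-|J|-|M|$ distinct constraints. By (\ref{edges}) and the independence of the members of $G$,
\begin{equation}
\Pr(z,z'\textrm{ are admissible})\leq\Bigl(\frac{d}{n-1}\Bigr)^{2|T|-|J|-|M|}\leq e^{o(N)}K^{|J|-2N}.
\label{pair}
\end{equation}
The error is uniform in $z,z'$, since (\ref{scales}) implies $(2+4\sqrt\eta N+3r)\log K=o(N)$.

The words $y,y'$ agree on $J$, while $x,x'$ agree on $J\cup(J+1)$. The latter set has $|J|+\rho(J)$ elements, where $\rho(J)$ is the number of maximal runs of consecutive integers in $J$. From (\ref{W}), (\ref{pair}) and Lemma \ref{overlap} we get
\begin{align*}
W&\leq e^{o(N)}\,n^{-2N}\sum_{J\subseteq\{1,\cdots,N-1\}}K^{|J|-N}\,Q\bigl(J\cup(J+1)\bigr)\,Q(J)\\
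&\leq e^{o(N)}\sum_{J\subseteq\{1,\cdots,N-1\}}\Bigl(\frac{n^2}{K\lambda^2}\Bigr)^{N-|J|}\Bigl(\frac\lambda n\Bigr)^{\rho(J)}.
\end{align*}
The first factor in each summand is $e^{o(N)}$ by (\ref{scales}), and $\lambda/n\leq\eta$. Exactly $\binom{N}{2\rho}$ subsets of $\{1,\cdots,N-1\}$ have $\rho$ runs. Therefore
\begin{equation*}
W\leq e^{o(N)}\sum_{\rho\geq0}\binom{N}{2\rho}\eta^\rho\leq e^{o(N)}(1+\sqrt\eta)^N=e^{o(N)}.
\end{equation*}

\hfill $\Box$\\

The factor $\eta^{\rho(J)}$ is what makes the sum over exponentially many sets $J$ harmless. It is present because each constraint involves two consecutive letters of $\X$.

To pass from block entropies to a single length, we put
\begin{gather*}
u_L\equiv H(R_{L+1}|R_1^L,S_1^L),\qquad v_L\equiv H(S_{L+1}|R_1^{L+1},S_1^L),\\
w_L\equiv H(S_{L+1}|R_1^L,S_1^L).
\end{gather*}
These sequences can only rise slowly.

\begin{lemma}
If $a$ is any of the sequences $u,v,w$ and $1\leq L\leq L'\leq n$, then
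\begin{equation*}
a_{L'}\leq a_L+5(L'-L)/L.
\end{equation*}
\label{slow}
\end{lemma}

\textit{Proof. }
It suffices to show $a_{L+1}\leq a_L+5/L$. Let $R'$ be the rank of $X_{L+2}$ within $X_2^{L+2}$. Since $(R_1^{L+1},S_1^{L+1})$ determines the types of $X_2^{L+1}$ and $Y_2^{L+1}$, stationarity gives $H(R'|R_1^{L+1},S_1^{L+1})\leq u_L$. The variables $R'$ and $R_1^{L+1}$ determine the slots of the times $1$ and $L+2$ relative to $2,\cdots,L+1$. If these slots differ, then $R_{L+2}$ is determined. Otherwise it has at most two possible values, and this case has probability at most $5/L$ by Lemma \ref{iid} (ii). Hence $u_{L+1}\leq u_L+(5/L)\log2$. For $v$ and $w$, apply the same argument to the rank of $Y_{L+2}$ within $Y_2^{L+2}$.

\hfill $\Box$\\

\textit{Proof of Theorem \ref{main}. }
By Lemma \ref{key} we can fix, for each $n$, a family $G$ such that $\Delta_N=o(N)$. By Markov's inequality, a random family will do with probability tending to one. Part (i) has already been verified.

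We first prove (ii). Put $F_L\equiv H(R_1^L,S_1^L)$ and $D_L\equiv2\log L!-F_L$. By (\ref{chain}),
\begin{equation}
F_L=H(X_1^L,Y_1^L)-\Delta_L=L\log(nd)+\log K-\Delta_L.
\label{F}
\end{equation}
For $L\geq N$, cover $\{1,\cdots,L\}$ by $\lceil L/N\rceil$ windows of length $N$ contained in it. The types of the whole words determine those of each window, so $\Delta_L\leq\lceil L/N\rceil\Delta_N$. Since $\log K=o(N)$, we obtain
\begin{equation}
\Delta_L=o(L)\quad\textrm{and}\quad F_L=L\log(nd)+o(L)\qquad\textrm{uniformly in }L\geq N.
\label{above}
\end{equation}

For $L\leq N$, note that $D_L$ is the relative entropy of the pair of types with respect to the uniform distribution. Under the uniform distribution at length $N$, the types of disjoint windows are independent and uniform. The data processing inequality and the superadditivity of relative entropy with respect to a product measure give $D_N\geq\lfloor N/L\rfloor D_L$. By (\ref{scales}) and (\ref{F}), $D_N=\Delta_N+o(N)=o(N)$. Hence
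\begin{equation}
D_L/L=o(1)\qquad\textrm{uniformly in }1\leq L\leq N.
\label{below}
\end{equation}
Lemma \ref{iid} (i), applied to each component, shows that $i_L^*(\X;\Y)=D_L/L+O(L/n)$. Now (ii) follows from (\ref{above}), (\ref{below}) and Stirling's formula.

For the remaining parts we use the chain rule $F_{L+1}-F_L=u_L+v_L$, together with the following consequence of Lemma \ref{iid} (i):
\begin{equation}
\begin{split}
t_L^*(\X|\Y)&=\log(L+1)-u_L+o(1),\\
t_L^*(\Y|\X)&=\log(L+1)-w_L+o(1).
\end{split}
\label{tuw}
\end{equation}
Fix a small $\epsilon>0$ and put $k\equiv\lceil\epsilon L\rceil$.

In case (iii), we may take $\epsilon$ so small that $L+k\leq N$ for large $n$. Put $\delta_L\equiv D_{L+1}-D_L=2\log(L+1)-u_L-v_L$. By Lemma \ref{slow}, $\delta_\ell\geq\delta_L-10\epsilon$ for $L\leq\ell<L+k$. Summing over these $\ell$ and using $D_L\geq0$ and (\ref{below}), we get
\begin{equation*}
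\delta_L\leq10\epsilon+D_{L+k}/k=10\epsilon+o(1).
\end{equation*}
Since $v_L\leq w_L$, the sum of the two non-negative quantities in (\ref{tuw}) is at most $\delta_L+o(1)$. As $\epsilon$ is arbitrarily small, (iii) follows.

In case (iv), we may take $\epsilon<1/2$ so small that $L'\equiv L-k\geq N$ for large $n$. By (\ref{above}), the average of $u_\ell+v_\ell$ is $\log(nd)+o(1)$ both over $L'\leq\ell<L$ and over $L\leq\ell<L+k$. By Lemma \ref{slow}, $u_L+v_L$ is at most the first average plus $O(\epsilon)$, and at least the second minus $O(\epsilon)$. Hence
\begin{equation}
u_L+v_L=\log(nd)+o(1).
\label{sum}
\end{equation}
We now determine $v_L$ and $w_L$. Because $Y_{L+1}$ is independent of $(X_1^{L+1},Y_1^L)$, Lemma \ref{iid} (iii) gives
\begin{equation}
w_L\geq v_L\geq H(S_{L+1}|X_1^{L+1},Y_1^L)=\log L-(1-\gamma)+o(1).
\label{wlower}
\end{equation}
For the opposite inequality, the chain rule and (\ref{above}) yield
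\begin{equation*}
\sum_{\ell=L'}^{L-1}I(S_{\ell+1};Y_1^{L'}|R_1^\ell,S_1^\ell)
\leq I(R_1^L,S_1^L;Y_1^{L'}|R_1^{L'},S_1^{L'})\leq\Delta_{L'}=o(L).
\end{equation*}
So one of these $k$ terms is $o(1)$, and for its index $\ell$ we have
\begin{equation*}
w_\ell\leq H(S_{\ell+1}|Y_1^{L'},S_1^\ell)+o(1).
\end{equation*}
Let $S'$ be the slot of time $\ell+1$ relative to the times $1,\cdots,L'$ in the order given by $\Y$. Then $H(S'|Y_1^{L'})=H(S_{L'+1}|Y_1^{L'})$. Let $B$ be the number of times among $L'+1,\cdots,\ell$ which lie in that slot. The variables $S'$ and $S_1^\ell$ determine $B$ and leave at most $1+B$ values for $S_{\ell+1}$. By Lemma \ref{iid} (ii), $\E\log(1+B)\leq\E B\leq5k/L'$. Using Lemma \ref{slow} to pass from $\ell$ to $L$, we find
\begin{equation*}
w_L\leq H(S_{L'+1}|Y_1^{L'})+\frac{10k}{L'}+o(1)\leq\log L-(1-\gamma)+O(\epsilon)+o(1).
\end{equation*}
Together with (\ref{wlower}), this shows that both $v_L$ and $w_L$ equal $\log L-(1-\gamma)+o(1)$. By (\ref{tuw}) and (\ref{sum}), we have $t_L^*(\Y|\X)=1-\gamma+o(1)$ and
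\begin{equation*}
t_L^*(\X|\Y)=\log\frac{L^2}{nd}-(1-\gamma)+o(1)=2\log\frac{L}{L_c}+1+\gamma+o(1).
\end{equation*}

\hfill $\Box$\\

\section{\label{sec4}On the optimality of the threshold}
We now ask whether some other Markov process can hide the same flow for longer. The first inequality below is a direct consequence of (\ref{fibre}), in the manner of Lemma 4 in \cite{HNhmm}. The second needs an additional count, since permutations can assign shared information to the wrong direction, as Theorem \ref{main} (iv) shows.

\begin{proposition}
For every stationary Markov process $(\X,\Y)$ over $A_n\times A_m$ and every $L\geq1$,
\begin{align}
i_L^*(\X;\Y)&\geq\Bigl(1-\frac1L\Bigr)t(\X|\Y)-\beta_{n,L}-\beta_{m,L},\label{conv1}\\
\frac1L\sum_{\ell=0}^{L-1}t_\ell^*(\X|\Y)&\geq\Bigl(1-\frac1L\Bigr)t(\X|\Y)-\beta_{n,L}-\beta_{m,L}-\log4.\label{conv2}
\end{align}
\label{converse}
\end{proposition}

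\textit{Proof. }
All sums below are over $0\leq\ell<L$. Put $t_\ell\equiv I(X_{\ell+1};Y_1^\ell|X_1^\ell)$. For $\ell\geq1$, the Markov property gives $t_\ell=H(X_{\ell+1}|X_1^\ell)-H(X_2|X_1,Y_1)$, which decreases to $t(\X|\Y)$. Hence
\begin{equation*}
I(X_1^L;Y_1^L)\geq\sum t_\ell\geq(L-1)\,t(\X|\Y).
\end{equation*}
Replacing the words by their types lowers the mutual information by at most $H(X_1^L|R_1^L)+H(Y_1^L|S_1^L)\leq L\beta_{n,L}+L\beta_{m,L}$. This proves (\ref{conv1}).

For (\ref{conv2}), compare the identities
\begin{align*}
\sum t_\ell&=H(X_1^L)-H(X_1^L,Y_1^L)+\sum H(Y_{\ell+1}|X_1^{\ell+1},Y_1^\ell),\\
\sum t_\ell^*(\X|\Y)&=H(R_1^L)-H(R_1^L,S_1^L)+\sum H(S_{\ell+1}|R_1^{\ell+1},S_1^\ell).
\end{align*}
We have $H(R_1^L)\geq H(X_1^L)-L\beta_{n,L}$ and $H(R_1^L,S_1^L)\leq H(X_1^L,Y_1^L)$. Moreover,
\begin{align*}
H(S_{\ell+1}|R_1^{\ell+1},S_1^\ell)&\geq H(S_{\ell+1}|X_1^{\ell+1},Y_1^\ell)\\
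&\geq H(Y_{\ell+1}|X_1^{\ell+1},Y_1^\ell)-H(Y_{\ell+1}|Y_1^\ell,S_{\ell+1}).
\end{align*}
It is therefore enough to show
\begin{equation}
\sum H(Y_{\ell+1}|Y_1^\ell,S_{\ell+1})\leq L\beta_{m,L}+L\log4.
\label{tree}
\end{equation}

Define $\kappa$ on words over $A_m$ of length at most $L$ by $\kappa(y_1^L)=1$ and
\begin{equation*}
\kappa(y_1^\ell)=\max_s\sum_{y}\kappa(y_1^\ell y),
\end{equation*}
where $y$ runs over the letters which have rank $s$ when appended to $y_1^\ell$. Jensen's inequality, applied given $(Y_1^\ell,S_{\ell+1})$, yields
\begin{equation*}
H(Y_{\ell+1}|Y_1^\ell,S_{\ell+1})+\E\log\kappa(Y_1^{\ell+1})\leq\E\log\kappa(Y_1^\ell).
\end{equation*}
So the left hand side of (\ref{tree}) is at most $\log\kappa(\emptyset)$. Fix a maximizing rank $s$ for each prefix. Then $\kappa(\emptyset)$ is the number of words of length $L$ in which every letter has the rank prescribed by the prefix before it.

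Insert the letters of such a word successively into a binary search tree, sending ties to the right. The word can be recovered from the shape of the tree and the multiset of its letters. Indeed, these two data give the label of every node, and $y_1$ is the label of the root. If the nodes of $y_1,\cdots,y_\ell$ are known, then the prescribed rank selects one of the $\ell+1$ vacant child positions of the tree they form, and $y_{\ell+1}$ is the label at that position. There are at most $4^L$ shapes and $\binom{m+L-1}{L}$ multisets, which proves (\ref{tree}).

\hfill $\Box$\\

\begin{corollary}
Let $d$, $L_c$ and $L=o(n)$ be as in Theorem \ref{main}. Let $\mathcal M_n$ be the set of stationary Markov processes over $A_n\times A_n$ with $t(\X|\Y)\geq\log(n/d)$. Then
\begin{align*}
\inf_{\mathcal M_n}\ i_L^*(\X;\Y)&=2\log^+\frac{L}{L_c}+o(1),\\
\inf_{\mathcal M_n}\ \frac1L\sum_{\ell=0}^{L-1}t_\ell^*(\X|\Y)&\geq2\log^+\frac{L}{2L_c}-o(1).
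\end{align*}
\label{minimax}
\end{corollary}

\textit{Proof. }
The upper bound in the first line is Theorem \ref{main} (ii). For $L\leq L_c$ the lower bounds follow from non-negativity. For $L>L_c$, (\ref{beta}) shows that the right hand side of (\ref{conv1}) is at least
\begin{equation*}
\log\frac nd-2\log\frac{en}{L}-\frac Ln-\frac{\log n}{L}=2\log\frac{L}{L_c}-o(1).
\end{equation*}
Both lower bounds now follow from Proposition \ref{converse} and non-negativity.

\hfill $\Box$\\

In particular, for fixed $\epsilon>0$, no sequence of processes in $\mathcal M_n$ has $t_\ell^*(\X|\Y)=o(1)$ uniformly for $\ell\leq(2+\epsilon)L_c$.

The simplest processes with the maximal flow $\log n$ are those in which $\X$ is a delayed relabeling of $\Y$. No choice of the relabeling attains the minimum in Corollary \ref{minimax}. The argument is an entropy version of the encoding idea of \cite{CKS}.

\begin{proposition}
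Let $\Y$ be i.i.d.\ uniform on $A_n$ and $X_{i+1}=\sigma_n(Y_i)$, where $\sigma_n$ is any bijection of $A_n$ and the pair is stationary. For $N=\lfloor e\sqrt n\rfloor$ we have $\liminf_{n\to\infty}i_N^*(\X;\Y)>0$.
\label{memoryless}
\end{proposition}

\textit{Proof. }
This is the process (\ref{chain}) with $d=1$ and all $G_x$ equal. By (\ref{scales}), (\ref{F}) and Lemma \ref{iid} (i), $i_N^*(\X;\Y)=\Delta_N/N+o(1)$. Let $C_i$ consist of $X_1$ and all $Y_j$ with $j\leq N$, $j\neq i$. The chain rule gives $\Delta_N\geq\sum_{i=1}^N H(Y_i|C_i,R_1^N,S_1^N)$.

Given $(C_i,S_1^N)$, the letter $Y_i$ is uniform on an interval of $A_n$. By the coupling in the proof of Lemma \ref{iid} (iii), the size of this interval divided by $n/N$ converges in law, uniformly in $i$, to the distribution with density $ve^{-v}$. Since $n/N\sim N/e^2$, the size is at least $eN$ with probability at least some constant $c>0$, for large $n$. As $Y_i$ varies, at most one letter of $X_1^N$ changes, so $R_1^N$ takes at most $N$ values. On the event just described, the entropy of $Y_i$ that remains after $R_1^N$ is revealed is thus at least $\log(eN)-\log N=1$. Hence $\Delta_N\geq cN$.

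\hfill $\Box$\\

\section{\label{sec5}Concluding Remarks}
The limit $L\to\infty$ in the theorem of Haruna and Nakajima cannot be replaced by a length that is small compared with the alphabet, even for processes which mix in two steps and whose components are each i.i.d. In our examples the ordinary transfer entropy is exact with a history of length one. Its permutation analogue detects asymptotically nothing until $L$ is about $e\sqrt{nd}$. The count of words of a given type, on which the duality method rests, is therefore more than a convenient estimate. For $d=o(n)$ and $L=o(n)$ it gives the worst case of the symbolic mutual information per symbol up to $o(1)$.

Three limitations should be noted. First, for the symbolic transfer entropy in one direction alone, the worst-case threshold is only located between $L_c$ and $2L_c$. Second, we have assumed $d=o(n)$, so that the flow tends to infinity. For a bounded flow, $L_c$ is of order $n$ and ties are no longer negligible, and we have not determined the threshold there. Third, our results concern the quantities $t_L^*$ and $i_L^*$. They do not exclude that another statistic, given enough data, detects the small dependence that remains below the threshold.

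\begin{thebibliography}{99}
\bibitem{Schreiber} T. Schreiber, Measuring information transfer, Phys. Rev. Lett. 85, 461 (2000).
\bibitem{BP} C. Bandt and B. Pompe, Permutation entropy: a natural complexity measure for time series, Phys. Rev. Lett. 88, 174102 (2002).
\bibitem{SL} M. Staniek and K. Lehnertz, Symbolic transfer entropy, Phys. Rev. Lett. 100, 158101 (2008).
\bibitem{Kugiumtzis} D. Kugiumtzis, Transfer entropy on rank vectors, arXiv:1007.0357.
\bibitem{HN} T. Haruna and K. Nakajima, Symbolic transfer entropy rate is equal to transfer entropy rate for bivariate finite-alphabet stationary ergodic Markov processes, Eur. Phys. J. B 86, 230 (2013); arXiv:1112.2493.
\bibitem{HNhmm} T. Haruna and K. Nakajima, Permutation complexity and coupling measures in hidden Markov models, Entropy 15, 3910 (2013); arXiv:1204.1821. Statement numbers refer to the arXiv version.
\bibitem{HNst} T. Haruna and K. Nakajima, Permutation approach to finite-alphabet stationary stochastic processes based on the duality between values and orderings, Eur. Phys. J. Special Topics 222 (2013), doi:10.1140/epjst/e2013-01848-5.
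\bibitem{HNdual} T. Haruna and K. Nakajima, Permutation complexity via duality between values and orderings, Physica D 240, 1370 (2011).
\bibitem{Arratia} R. Arratia, On the Stanley--Wilf conjecture for the number of permutations avoiding a given pattern, Electron. J. Combin. 6, N1 (1999).
\bibitem{CKS} Z. Chroman, M. Kwan and M. Singhal, Lower bounds for superpatterns and universal sequences, arXiv:2004.02375.
\bibitem{RXZ} G. Reeves, J. Xu and I. Zadik, The all-or-nothing phenomenon in sparse linear regression, Proc. Conference on Learning Theory (2019).
\bibitem{DGR} A. Dudek, J. Grytczuk and A. Ruci\'nski, Variations on twins in permutations, arXiv:2001.05589.
\bibitem{BD} D. Bayer and P. Diaconis, Trailing the dovetail shuffle to its lair, Ann. Appl. Probab. 2, 294 (1992).
\end{thebibliography}

\end{document}
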